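# Second-Order Optimal Multiple-Output Quantile Regression through Bootstrapped Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charlier et al. (2016) estimate multiple-output regression quantiles by fitting a constant in each cell of a quantization grid and averaging over bootstrap grids. Their theory concerns one grid of fixed size and does not explain why the average competes with local bilinear kernel estimators. We show that averaging changes the rate of convergence. The grids are computed from ordinary bootstrap samples by the CLVQ algorithm, under a condition on its steps, followed by any fixed number of Lloyd iterations. Neither algorithm is assumed to converge. In every covariate dimension $d$, one grid cannot beat the rate $n^{-1/(d+2)}$, whereas the average attains the optimal rate $n^{-2/(d+4)}$, both for the quantiles and for the conditional halfspace depth regions. We derive its Gaussian limit and its exact leading bias. The algorithm enters this bias only through its local quantization error. For a uniform design, the bias lies halfway between those of the local constant and local bilinear estimators.

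## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) describe how the distribution of a response depends on a covariate $X\in\mathbb R^d$. For a response in $\mathbb R^m$, Hallin et al. (2010) proposed directional quantiles whose envelopes are the halfspace depth regions. Hallin et al. (2015) estimated their conditional versions by local constant and local bilinear kernel smoothing. Charlier et al. (2015a,b), for $m=1$, and Charlier et al. (2016), hereafter CPS16, for general $m$, replaced the kernel with the Voronoi cells of an $N$-point grid. This grid is learned by Competitive Learning Vector Quantization (CLVQ), an online form of $k$-means.

Two questions remain after CPS16. First, consistency is proved there for fixed $N$, assuming that CLVQ converges to an optimal grid. Letting $N$ grow with the sample size $n$ is left open, because the convergence theory of the algorithm concerns fixed $N$ (Pagès, 1998; see also Dasgupta et al., 2022). Second, the estimator used in practice is an average over bootstrap grids, for which no theory is given. In simulations it beats the local constant kernel estimator and rivals the local bilinear one, although it only fits constants.

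Averaging random partitions is known to reduce bias; see Scott (1985) and Arlot and Genuer (2014). The rate $n^{-2/(d+4)}$ was obtained for Mondrian forests by Mourtada et al. (2020) and for other stationary tessellations by O'Reilly and Tran (2024). The closest precedent for our main theorem is Cattaneo et al. (2025), who give the bias and the Gaussian limit of Mondrian forests. In these works the partition is independent of the data and its law is explicit. For one Voronoi partition with independent, untrained centres, Bettinger et al. (2026) recently obtained the first-order rate $n^{-1/(d+2)}$. Bettinger and Portier (2026) obtained the same rate for forests grown on bootstrap samples. We know of no second-order result for partitions trained by CLVQ or by Lloyd's algorithm.

The present paper answers both questions, in every dimension, for a class of step sequences that contains the classical ones. The law of a trained cell is unknown, and we never compute it. We show instead that it is nearly unchanged by the similarities that preserve the local intensity of the data. Combined with the fact that every cell balances about its centroid, this invariance determines the bias.

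Section 2 defines the quantiles and their estimators. Section 3 states the results and compares the bootstrap estimator with its competitors. Section 4 concludes, and two appendices contain the proofs.

## 2 Bootstrap quantization-based regression quantiles

### 2.1 The population quantiles

Fix $\alpha\in(0,1)$. For a unit vector $u\in\mathbb R^m$, choose $\Gamma_u$ so that $(u,\Gamma_u)$ is an orthogonal matrix, and write $\tilde y=(1,y'\Gamma_u)'$. With $\rho_\alpha(t)=t(\alpha-\mathbb I_{[t<0]})$, the coefficients of the regression $\alpha u$-quantile at $X=z$ are
$$q_u(z)=\arg\min_{q\in\mathbb R^m}\mathrm E[\rho_\alpha(u'Y-q'\tilde Y)\mid X=z].$$
The quantile region $\mathcal R(z)=\bigcap_u\{y:u'y\ge q_u(z)'\tilde y\}$ is the conditional halfspace depth region of order $\alpha$, a compact convex set (Hallin et al., 2010). We estimate these objects at a fixed point $x$.

**Assumption (A)** The support $S_X$ of $X$ is compact and convex, and $x$ is an interior point. The density $f$ of $X$ is bounded away from zero and infinity on $S_X$, and is $C^2$ near $x$.

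**Assumption (B)** For $z$ near $x$, the conditional density $p(y|z)$ of $Y$ is positive and $C^2$ in $(y,z)$. This density and its derivatives of order at most two are bounded by $C(1+|y|)^{-m-5}$.

The three models simulated in CPS16 satisfy both assumptions. Put
$$\psi_u(q,y)=(\mathbb I_{[u'y<q'\tilde y]}-\alpha)\tilde y,\qquad \Psi_u(q,z)=\mathrm E[\psi_u(q,Y)\mid X=z].$$
By dominated convergence, $\Psi_u$ is $C^2$, with derivatives jointly continuous in $(q,z,u,\Gamma_u)$. Its derivative in $q$ is positive definite. Hence $q_u(z)$ is the unique zero of $\Psi_u(\cdot,z)$ and is $C^2$ in $z$, uniformly in $u$. We write
$$H_u=D_q\Psi_u(q_u(x),x),\qquad V_u=\mathrm{Var}[\psi_u(q_u(x),Y)\mid X=x].$$

### 2.2 Definition of the estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The *cells* of a grid are its Voronoi cells in $S_X$, with ties resolved in favour of the smallest label. Fix an integer $J\ge0$ and deterministic steps $1\ge\delta_1\ge\dots\ge\delta_n\ge0$, which may depend on $n$.

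**(S1)** Draw $x_1^0,\dots,x_N^0$ without replacement from the $X_i$'s. Independently, draw $\xi_1,\dots,\xi_n$ with replacement. At time $t=1,\dots,n$, move the grid point $x_i^{t-1}$ nearest to $\xi_t$ (the *winner*) to $x_i^{t-1}+\delta_t(\xi_t-x_i^{t-1})$. Then perform $J$ Lloyd iterations: each moves every grid point to the mean of the $\xi_t$'s in its cell, if there are any.

**(S2)** Let $C_x$ be the final cell containing $x$, and let $k$ be the number of $X_i$'s in it. Let $\hat q_u$ minimize $\sum_{X_i\in C_x}\rho_\alpha(u'Y_i-q'\tilde Y_i)$ over $|q|\le\log n$. If $k=0$, put $\hat q_u=0$.

Repeating these steps $B$ times, independently given the data, yields
$$\bar q_u=\frac1B\sum_{b=1}^B\hat q_u^{(b)},\qquad \bar{\mathcal R}=\bigcap_u\{y:u'y\ge\bar q_u'\tilde y\}.$$
For $J=0$ this is the estimator of CPS16, up to two details. The constraint $|q|\le\log n$ guards against nearly empty cells, and the initial grid is drawn from the original sample rather than from the bootstrap sample. For $\delta_t\equiv0$, the grids are those of $k$-means with a random start, stopped after $J$ iterations.

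**Assumption (C)** Let $\eta=1/(4d(d+2))$. For some $\eta_0>0$ and all large $n$, we have $n^{\eta_0}\le N\le n^{d/(d+1)}$ and
$$\sum_{t}\delta_t=O(N),\qquad\sum_{t>N^{1+\eta}}\delta_t\le N^{1-\frac1{2d}-\eta_0},\qquad\sum_{t>N^{1+\eta}}\delta_t^2\le N^{1-\frac2d-\eta_0}.$$

The classical steps $\delta_t=a/(b+t)$ qualify in every dimension. So do the steps $ae^{-t/(bN)}$, whose total weight per grid point can be any constant. When $N\asymp n^{d/(d+4)}$ and $d\ge2$, so do the steps $t^{-\beta}$ with $\beta>\max(1/2,9/(2d+8))$. For the same $N$ and $d\ge6$, so does every fixed nonincreasing square-summable sequence.

## 3 Asymptotic results

### 3.1 The bootstrap estimator

Two quantities summarize the grids. The first is the normalized local quantization error
$$\kappa_N=d^{-1}N^{2/d}\,\mathrm E|\mu_x|^2,\qquad\text{where}\quad \mu_x=\frac{\int_{C_x}(z-x)f(z)\,dz}{\int_{C_x}f(z)\,dz}.$$
The second is the norm $\omega_n=(\sum_iW_i^2)^{1/2}$ of the observable weights
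$$W_i=\frac1B\sum_{b=1}^B\frac{\mathbb I_{[X_i\in C_x^{(b)}]}}{k^{(b)}\vee1}.$$
With $\Delta$ the componentwise Laplacian in the covariate, define
$$\beta_u=\tfrac12\Delta q_u(x)-\tfrac12H_u^{-1}(\Delta\Psi_u)(q_u(x),x)+\Big(1-\frac2d\Big)Dq_u(x)\nabla\log f(x).$$
We write $a_n\asymp_Pb_n$ when $a_n/b_n$ and $b_n/a_n$ are both $O_P(1)$.

**Theorem 3.1.** *Let Assumptions (A)–(C) hold and let $B=B_n\ge1$. Then $\kappa_N\asymp1$ and $\omega_n\asymp_P\sqrt{N/n}$. Uniformly in $u$,*
$$\bar q_u-q_u(x)=\kappa_NN^{-2/d}\beta_u+\omega_nZ_{n,u}+O_P\Big(\frac{N^{-1/d}}{\sqrt B}\Big)+o_P\Big(N^{-2/d}+\sqrt{N/n}\Big),$$
*where $\sup_u|Z_{n,u}|=O_P(1)$. For each $u$, the law of $Z_{n,u}$ given the covariates and the grids converges in probability to $\mathcal N(0,H_u^{-1}V_uH_u^{-1})$.*

In particular, the estimator is consistent as $N$ and $n$ grow together, whatever $B$ is. The error of order $N^{-1/d}$ survives only as Monte Carlo noise.

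**Corollary 3.2.** *Suppose in addition that $N\asymp n^{d/(d+4)}$ and $B\ge N^{2/d}$.*

*(i) We have $\sup_u|\bar q_u-q_u(x)|=O_P(n^{-2/(d+4)})$.*

*(ii) If $\mathcal R(x)$ has an interior point, the Hausdorff distance between $\bar{\mathcal R}$ and $\mathcal R(x)$ is $O_P(n^{-2/(d+4)})$.*

*(iii) If $B/N^{2/d}\to\infty$, then $\omega_n^{-1}(\bar q_u-q_u(x)-\kappa_NN^{-2/d}\beta_u)$ converges in law to $\mathcal N(0,H_u^{-1}V_uH_u^{-1})$.*

These rates cannot be improved. Consider the model in which $Y-g(X)u_0$ is standard Gaussian and independent of $X$, with $u_0$ a unit vector and $g$ in a $C^2$ ball. Estimating $q_{u_0}(x)$, or $\mathcal R(x)$ for $\alpha<1/2$, then amounts to estimating $g(x)$. The minimax rate for that problem is $n^{-2/(d+4)}$ (Stone, 1980).

### 3.2 Comparison with the kernel competitors

The proof shows that, for large $B$, the weights have second moment matrix about $x$ asymptotic to $2\kappa_NN^{-2/d}I_d$. For a kernel with this covariance, the classical local bilinear and local constant biases (Yu and Jones, 1998; Hallin et al., 2015) are $\kappa_NN^{-2/d}$ times
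$$\beta^\ell_u=\Delta q_u\qquad\text{and}\qquad\beta_u^c=-H_u^{-1}\Delta\Psi_u+2Dq_u\nabla\log f.$$
Therefore
$$\beta_u=\tfrac12(\beta_u^\ell+\beta_u^c)-\tfrac2dDq_u\nabla\log f.$$
Under the uniform design simulated in CPS16, the bootstrap estimator thus removes exactly half of the difference $\beta_u^c-\beta_u^\ell$. For $d=2$, its bias has no term in $\nabla f$, a property usually associated with local linear methods.

### 3.3 A single grid, and the selection of $N$

**Theorem 3.3.** *Let Assumptions (A)–(C) hold, and let $Dq_u(x)\ne0$. Then*
$$|\hat q_u-q_u(x)|\asymp_PN^{-1/d}+\sqrt{N/n}.$$
*Hence no $N$ allowed by Assumption (C) gives a rate faster than $n^{-1/(d+2)}$.*

This bears on the selection rule of CPS16. That rule minimizes the squared distance between $\bar q_u$ and further single-grid estimates, averaged over finitely many grids, points and directions. Suppose that $B\to\infty$, that our assumptions hold at these points, and that one of the corresponding derivatives $Dq_u$ is nonzero. By Theorems 3.1 and 3.3, the criterion has exact order $n^{-2/(d+4)}$ for $N\asymp n^{d/(d+4)}$, and is $O_P(n^{-2/(d+2)})$ for $N\asymp n^{d/(d+2)}$. Offered both values, the rule rejects the rate-optimal one with probability tending to one.

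## 4 Summary

Bootstrap averaging turns quantization-based quantile regression from a first-order method into a second-order optimal one. The gain comes from the variability of the grids. Their quality as quantizers enters the leading bias only through the factor $\kappa_N$.

The results concern interior points, a fixed number of Lloyd iterations, and steps satisfying Assumption (C). They do not cover all Robbins–Monro sequences when $d\le5$, nor algorithms run to convergence.

## A The cell containing $x$

This appendix concerns one run of (S1), and $y$ denotes a covariate value. Let $P$ be the law of $X$ and $D(y,a)$ the closed ball of centre $y$ and radius $a$. The constants $c,C>0$ may change at each occurrence. We write $a\lesssim b$ if $a\le N^{o(1)}b$ with a deterministic factor. An event is *negligible* if it has probability $O(n^{-4})$.

We may assume $\eta_0\le1/d$. Put
$$h=N^{-1/d},\quad T=2\lceil N^{1+\eta}\rceil,\quad\tau=\frac1N\sum_{t>T}\delta_t,\quad\varepsilon=hN^{-\eta_0/2}+\sqrt{N/n}.$$
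Then $h^{3/2}\le\varepsilon\le2h^{1/2}$ and $\tau^2\le\min(h,\varepsilon)$. Let $\gamma^t=(x_i^t)$ be the grid at time $t$. Let $P_n$ and $P_n^*$ be the empirical measures of the $X_i$'s and the $\xi_t$'s, and put $\nu(A)=\sum_{t>T}\delta_t\mathbb I_{[\xi_t\in A]}$.

Let $\mathcal A$ consist of the intersections of a ball with at most $(\log n)^{d+2}$ open or closed halfspaces. Its VC dimension is $\lesssim1$. Off a negligible event, for all $A\in\mathcal A$,
$$|Q(A)-P(A)|\lesssim\sqrt{P(A)/n}+1/n\qquad(Q=P_n,P_n^*),\tag{A.1}$$
$$|\nu(A)-\tau NP(A)|\lesssim\varepsilon\qquad\text{if }\operatorname{diam}A\lesssim h.\tag{A.2}$$
For $P_n$, this is the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). For $P_n^*$ and $\nu$, apply Bernstein's inequality given the data, together with Sauer's lemma. Here monotonicity of the steps gives $\delta_t\le hN^{-\eta_0/2}$ for $t>T$.

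Integrating (A.1) over the level sets of affine functions shows that
$$\text{the means of }Q(\cdot|A)\text{ and }P(\cdot|A)\text{ differ by}\lesssim(\operatorname{diam}A)\,(nP(A))^{-1/2}.\tag{A.3}$$
The same holds for covariances, with the diameter squared.

**Lemma A.1.** *Let $R=C(\log n/N)^{1/d}$ with $C$ large.*

*(i) We have $\Pr[\operatorname{diam}C_x>\lambda h]\le Ce^{-c\lambda^d}+O(n^{-4})$.*

*(ii) Off a negligible event, all cells of all $\gamma^t$ have diameter at most $R/2$. This remains so after up to $J+1$ rounds in which every point moves within its cell.*

*(iii) Off a negligible event, for all $t$ and $i\ne l$,*
$$|x_i^t-x_i^0|\le CR\log n,\qquad|x_i^t-x_l^t|\gtrsim\min(h,|x_i^0-x_l^0|).$$

**Proof.** (i)–(ii) Fix $y\in S_X$ and a large $\lambda$, and let $a(z)=\lambda h+4^{-J-2}|z-y|$. Split time into a bounded number $K$ of consecutive epochs, each with step sum at most $c_0N$. Put $a_j=2^{j-K}a$ for $j=1,\dots,K$.

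Consider the event that, for every epoch $E$ and all $z\in S_X$ and $j$ with $a_j(z)\le\operatorname{diam}S_X$,
$$\#\{i:|x_i^0-z|\le a_j(z)/2\}\ \ge\ c_1Na_j(z)^d\ \ge\ 9\sum_{t\in E}\delta_t\mathbb I_{[|\xi_t-z|\le3a_j(z)]}.\tag{A.4}$$
It suffices to check this, with slightly modified radii and constants, on a net of bounded size in each shell $\{2^l\le a/(\lambda h)<2^{l+1}\}$. The $x_i^0$ are independent with law $P$. Given the data, the $\xi_t$ are independent with law $P_n$. Choose $c_1$ small, then $c_0$ small. By Chernoff's bound, the probability that (A.1) holds and (A.4) fails is at most $C\sum_l\exp(-c2^{ld}\lambda^d)\le Ce^{-c\lambda^d}$.

Under (A.4), we show by induction on $t$ that $\operatorname{dist}(\cdot,\gamma^t)\le a_j$ up to the end of epoch $j$. We may assume $a_j(z)\le\operatorname{diam}S_X$. The sum $\sum_i(a_j(z)-|x_i^t-z|)_+$ is initially at least $\frac12c_1Na_j(z)^{d+1}$. A step in epoch $l\le j$ can lower it only if the winner is within $a_j(z)$ of $z$. This forces $|\xi_t-z|\le3a_j(z)$, and the loss is at most $\delta_ta_l(\xi_t)\le2^{l-j+1}\delta_ta_j(z)$. The total loss is thus at most $\frac49c_1Na_j(z)^{d+1}$. The sum stays positive, which proves the claim.

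Next, suppose that $\operatorname{dist}(\cdot,\gamma)\le b$ with $b$ a $\frac12$-Lipschitz function. Two points $z,z'$ of one cell satisfy $|z-z'|\le b(z)+b(z')$, hence $|z-z'|\le4b(z)$. Each round therefore multiplies the bound by at most four, and the cell of $z$ always lies in $D(z,4^{J+2}a(z))$. Taking $y=x$ gives (i). Letting $y$ range over an $h$-net, with $\lambda^d=C\log n$, gives (ii).

(iii) Work given the data. If adapted indicators $\chi_t$ have conditional means at most $p$, then for $\theta>0$,
$$\mathrm E\exp\Big(\theta\sum_t\delta_t\chi_t\Big)\le\exp(Ce^\theta pN).\tag{A.5}$$
Taking $\chi_t=\mathbb I_{[|\xi_t-x_i^{t-1}|\le R]}$, $p=CR^d$ and $\theta=1$ proves the first bound.

For the second, suppose that $x_i$ wins, and let $\ell=|x_i-x_l|$ and $e=(x_i-x_l)/\ell$. The new distance is at least $\ell+\delta_te'(\xi_t-x_i)$, and $e'(\xi_t-x_i)\ge-\ell/2$. It is therefore at least $\ell e^{-\delta_t}$. It can be smaller than $\ell$ only if $\xi_t$ is within $\ell/2$ of the bisector of the pair.

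Put $\theta=\sqrt{\log N}$. Let $\chi_t$ indicate that $\ell\le he^{-2\theta}$ and that $\xi_t$ is within $he^{-2\theta}$ of the bisector and within $R$ of the pair. Then (A.5) applies with $p=Che^{-2\theta}R^{d-1}$, and its right-hand side is bounded. So $\sum_t\delta_t\chi_t\le C\theta$ for all pairs, off a negligible event. The second bound follows, because $e^{C\theta}\lesssim1$. $\square$

By (iii), off a negligible event, any ball of radius $CR$ contains $O((\log n)^{d+1})$ grid points at any stage. In particular, the cells near $x$ belong to $\mathcal A$.

Fix a small ball $U$ about $x$. Lemmas A.2, A.4 and A.5 below hold uniformly when $x$ is replaced with any point of $U$. Put $r=C_1TR^{d+1}$ with $C_1$ large, and $L=Tr^d$. The choice of $\eta$ gives
$$R=o(r),\qquad Lr\lesssim h^{3/4},\qquad LT/n=o(\varepsilon).$$

**Lemma A.2.** *Let $\sigma$ be a similarity with ratio $\lambda\in[\frac12,2]$, and suppose that $e_\sigma:=\sup_{D(x,r)}|\lambda^df\circ\sigma-f|=O(r)$. Let $\Phi\in[0,1]$ be a function of the part of a grid that lies in $D(x,r/2)$. Then*
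$$\mathrm E\Phi(\sigma^{-1}\gamma^T)=e^{O(Le_\sigma)}\,\mathrm E\Phi(\gamma^T)+O(\varepsilon).$$

**Proof.** The *inputs* are the $N$ initial points and $\xi_1,\dots,\xi_T$. Define a local run by deleting the inputs outside $D(x,r)$ and ignoring any $\xi_t$ farther than $R$ from the current grid. We compare it with the true run by a chain argument in the style of Harris (1972).

Call $\xi_t$ *faulty* if it lies outside $D(x,r)$, or if the two labelled grids differ in $D(\xi_t,R)$ at time $t-1$. Other steps act identically on both grids. A faulty step changes them only in $D(\xi_t,R)$. Thus each faulty point is within $R$ of the complement of $D(x,r)$, or within $2R$ of an earlier faulty point.

A final disagreement in $D(x,r/2)$ therefore requires a time-ordered chain of $p=\lceil r/(4R)\rceil$ points $\xi_t$ with consecutive distances at most $2R$. This has probability at most $\binom Tp(CR^d)^{p-1}\le N2^{-p}$, which is negligible. Since CLVQ commutes with similarities, the same argument applies to $\sigma^{-1}\gamma^T$ and the transformed inputs.

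Now replace each repeated draw among the inputs with a fresh copy of $X$, which makes the inputs independent. This affects either local run with probability $O(T^2r^d/n)=o(\varepsilon)$.

The transformed inputs have density $\lambda^df\circ\sigma$. For each input, record its position if it lies in $D(x,r)$, and only its absence otherwise. The likelihood ratio of the two models is $1+O(e_\sigma)$ for a position and $1+O(r^de_\sigma)$ for an absence. Off a negligible event, at most $CL$ positions are recorded in either model. The total likelihood ratio is then $e^{O(Le_\sigma)}$. $\square$

The remaining iterations use all $n$ resampled points, which is too many for this likelihood argument. We compare them with a deterministic map instead. That map is singular when grid points are close together, and the next lemma controls the singularity.

For a finite set of distinct points, divide the nearest-neighbour distances by $h$ and cap them at one. Order them as $s_1=s_2\le s_3\le\cdots$, and complete the list with ones. Removing points cannot decrease any $s_i$. Put
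$$\mathcal S=s_1^{-d}\prod_{i=3}^{2J+3}s_i^{-1}\quad\text{if }d\ge2,\qquad\mathcal S=1\quad\text{if }d=1.$$

**Lemma A.3.** *(i) For fixed $p\ge1$, all but at most $p-1$ Voronoi cells of the set contain a ball of radius $chs_{p+2}$.*

*(ii) Let a bounded convex set $A$ contain $D(z,a)$, and let a measure $Q$ satisfy $Q((z+A)/2)\ge cQ(A)>0$. Then the $Q$-centroid of $A$ is at distance at least $ca/2$ from $\partial A$.*

*(iii) For the set $\gamma^T\cap D(x,CR)$, the expectation of $\mathcal S$ off a negligible event is $\lesssim1$.*

**Proof.** (i) Let $a=hs_{p+2}$. At most $p+1$ points have a neighbour closer than $a$, and the cells of the others contain balls of radius $a/2$. It suffices to treat two of the former points, if there are any.

Join points closer than $a$ and take a nontrivial connected component. The normal cones of its convex hull at its points cover $\mathbb R^d$, and each lies in a halfspace. Hence two of them each fill a fraction at least $1/(2p+2)$ of the unit ball. If $K_i$ is such a cone, the cell of $x_i$ contains the convex set $x_i+(K_i\cap D(0,a/2))$. This set contains a ball of radius $ca$.

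(ii) The distance to $\partial A$ is concave on $A$, and is at least $a/2$ on $(z+A)/2$. Apply Jensen's inequality.

(iii) Let $d\ge2$. By Lemma A.1(iii), it suffices to consider the initial points in $D(x,CR\log n)$. Off a negligible event, their number is $\lesssim1$ and their mutual distances exceed $n^{-C}$.

Nearest-neighbour edges form a forest, and each edge accounts for at most two of the $s_i$. Thus $\mathcal S\le\prod_{e\in F}\max(1,h/|e|)^d$ for a forest $F$ with at most $2J+3$ edges. There are $\lesssim1$ such labelled forests. Given their number, the points are independent with density at most $Ch^{-d}$. Integrating them out leaf by leaf gives a factor $O(\log n)$ per edge. $\square$

For the final cell $C_y$ containing $y$, let $y+\mu_y$ and $\Sigma_y$ be the mean and covariance of $P(\cdot|C_y)$. Put
$$v_y=NP(C_y),\qquad M_y=(v_y,\ \mu_y/h,\ \Sigma_y/h^2).$$
Hats denote the versions computed from $P_n$, set to zero for an empty cell. These vectors are always $O(N^2)$, and are $\lesssim1$ off a negligible event.

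**Lemma A.4.** *We have*
$$\Pr[v_x\le t]\lesssim t+N/n,\qquad\mathrm E(k\vee1)^{-1}\lesssim N/n,\qquad\mathrm E|\hat M_x-M_x|\lesssim\varepsilon.$$

**Proof.** The grid point that finally owns $x$ starts in $D(x,CR\log n)$. Let $ah$ be the smallest initial nearest-neighbour distance of a point in this ball, capped at $h$. Then $\Pr[a^d\le t]\lesssim t$.

By Lemma A.1(iii), the cell of that grid point at time $n$ contains a ball of radius $\gtrsim ah$. If $na^d/N$ exceeds a suitable factor $N^{o(1)}$, then (A.1) and Lemma A.3(ii) show that each Lloyd iteration preserves this property. This proves the first claim. The others follow from (A.1) and (A.3) by integrating this tail bound. $\square$

For bounded $g\in\mathbb R^d$, define a *proxy* grid as follows. Start from $\gamma^T$, with cells $A_i$, and move each point by
$$\tau Nf(x)\int_{A_i}(z-x_i^T)\,dz.$$
Then replace, $J$ times, every point with the centroid of its cell for the weight $f(x)e^{g'(z-x)}$. Let $M_x^g$ be the analogue of $M_x$ for this grid and this weight.

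The proxy construction commutes with translations, because a translation only multiplies the weight by a constant. By Lemma A.1(ii), off a negligible event, $M_x^g$ depends only on $\gamma^T\cap D(x,CR)$.

**Lemma A.5.** *We have $\mathrm E|M_x-M_x^g|\lesssim\varepsilon_g$, where $\varepsilon_g=\varepsilon+h|g-\nabla\log f(x)|$.*

**Proof.** We work off negligible events and first assume $d\ge2$. On $D(x,CR)$, the ratio of $f$ to the weight differs from one by $\lesssim\varepsilon_g$. In both constructions, *stage $j$* is the grid after $j$ centroid iterations.

*Step 1: separation.* While $x_i^t$ is within $R$ of $x_i^T$, it only wins points of $D(x_i^T,2R)$. By (A.2), its displacement between times $T$ and $n$ is therefore at most
$$R\,\nu(D(x_i^T,2R))\lesssim h\sqrt\varepsilon.\tag{A.6}$$
So all true and proxy points stay within $(J+1)R$ of their positions at time $T$. For $j=-1,\dots,J+1$, let
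$$I_j=\{i:|x_i^T-x|\le(J+2-j)(2J+6)R\}.$$
At every stage, the cells with labels in $I_{j+1}$ are determined by the points with labels in $I_j$. The cell of $x$ has its label in $I_{J+1}$.

Let $s_i$ and $\mathcal S$ refer to $\{x_i^T:i\in I_{-1}\}$. Let $s_i^{(j)}$ refer to the stage-$j$ proxy points with labels in $I_j$. The first proxy move takes each point at most halfway to the centroid of its cell, so $s_i^{(0)}\ge s_i/4$. For bounded $i$, Lemma A.3(i)–(ii) gives $s_i^{(j+1)}\ge cs_{i+2}^{(j)}$. Hence
$$s_i^{(j)}\ge cs_{i+2j}.\tag{A.7}$$

*Step 2: the end of the CLVQ run.* Let $hw_j$ be the largest distance, at stage $j$, between true and proxy points with the same label in $I_j$. Fix $i\in I_0$.

By (A.6), the points won by $x_i$ after time $T$ are exactly those in $A_i$, except possibly in $\lesssim1$ slabs of width $\lesssim h\sqrt\varepsilon/s_1$ around bisectors. Within $D(x,CR)$, these slabs have $\nu$-measure $\lesssim\varepsilon+\tau\sqrt\varepsilon/s_1\lesssim\varepsilon/s_1$. Using (A.6) again,
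$$\Big|x_i^n-x_i^T-\int_{A_i}(z-x_i^T)\,d\nu(z)\Big|\lesssim h\varepsilon/s_1.$$
By (A.2) and $\tau h\le\varepsilon$, the integral differs from the first proxy move by $\lesssim h\varepsilon$. Thus $w_0\lesssim\varepsilon/s_1$.

*Step 3: the Lloyd iterations.* Let $A$ and $A'$ be the proxy and true cells, at stage $j$, of a label in $I_{j+1}$. The squared distances that define them differ by at most $CRhw_j$. Put $t_j=CRw_j/s_2^{(j)}$. Then $A'$ lies between the two sets obtained by shifting all halfspaces defining $A$ inwards and outwards by $t_j$.

By Lemma A.3(i), $A$ contains a ball of radius $a=chs_3^{(j)}$. If $t_j\le a/2$, then $A'$ lies between homothetic copies of $A$ with ratios $1\pm t_j/a$. The normalized masses, means and covariances of the two cells then differ by $\lesssim t_j/a+\varepsilon_g$. Moreover, by (A.3), using $P_n^*$ in place of $P$ moves the centroid of $A'$ by $\lesssim h\varepsilon s_1^{-d/2}$. With (A.7), we get
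$$w_{j+1}\lesssim\frac{w_j}{s_{2j+2}\,s_{2j+3}}+\varepsilon_gs_1^{-d/2}.$$
If $t_j>a/2$, this inequality and the comparison of moments are trivial, since all normalized quantities are $\lesssim1$.

As $s_1=s_2$ and $d\ge2$, iterating gives $w_J/(s_{2J+2}s_{2J+3})\lesssim\varepsilon_g\mathcal S$. The true and proxy cells of $x$ have the same label unless $x$ is within $t_J$ of the boundary of its proxy cell. Hence, for a deterministic $\Lambda\lesssim1$,
$$|M_x-M_x^g|\lesssim\varepsilon_g\mathcal S+\mathbb I_{E_x},\tag{A.8}$$
where $E_x$ is the event that $x$ is within $\Lambda h\varepsilon_g\mathcal S$ of that boundary.

If $d=1$, bisectors are midpoints and move no more than the grid points do. The moments of an interval are Lipschitz in its endpoints, and the bound in (A.3) is $\lesssim h\varepsilon$. The same steps give (A.8) with $\mathcal S=1$.

*Step 4: expectations.* For $y\in D(x,h)$, let $E_y$ be the translate of $E_x$, with the same parameters $f(x)$ and $g$. Lemma A.2 gives $\Pr[E_x]\le C\Pr[E_y]+C\varepsilon$.

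All these events concern the same proxy partition, which has $\lesssim1$ faces meeting $D(x,2R)$. Their factors $\mathcal S$ are bounded by the factor $\mathcal S^+$ of $\gamma^T\cap D(x,CR)$, for a larger $C$. So the proportion of $y\in D(x,h)$ for which $E_y$ occurs is $\lesssim\varepsilon_g\mathcal S^+$. Averaging over $y$ and using Lemma A.3(iii) gives $\Pr[E_x]\lesssim\varepsilon_g$. Now take expectations in (A.8). $\square$

We can now identify the moments of the cell.

**Lemma A.6.** *(i) We have $\kappa_N\asymp1$. Both $\mathrm E\mu_x\mu_x'$ and $\mathrm E\Sigma_x$ equal $\kappa_Nh^2I_d+o(h^2)$, and*
$$\mathrm E\mu_x=\Big(1-\frac2d\Big)\kappa_Nh^2\nabla\log f(x)+o\big(h^2+\sqrt{N/n}\big).$$

*(ii) We have $\mathrm E(k\vee1)^{-1/2}\le C\sqrt{N/n}$.*

*(iii) For any unit vector $e$, $|e'\mu_x|\asymp_Ph$.*

**Proof.** For $y\in U$ and an orthogonal matrix $O$, put
$$\lambda_y=(f(x)/f(y))^{1/d},\qquad\sigma(z)=y+\lambda_yO(z-x),\qquad\zeta=|y-x|+\|O-I_d\|.$$
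The function $\lambda_y^df\circ\sigma-f$ vanishes at $x$ and has gradient $O(\zeta)$, so $e_\sigma\le Cr\zeta$.

The map $\sigma^{-1}$ carries the proxy construction at $y$, with $g=\nabla\log f(y)$, to the proxy construction at $x$ for the grid $\sigma^{-1}\gamma^T$, with $g=\lambda_yO'\nabla\log f(y)$. The latter vector is within $C\zeta$ of $\nabla\log f(x)$. Apply Lemma A.5 at $y$, then Lemma A.2, then Lemma A.5 at $x$. In the bounded Lipschitz distance between laws, this yields
$$d_{BL}\Big(M_y,\ \big(v_x,\ \lambda_yO\mu_x/h,\ \lambda_y^2O\Sigma_xO'/h^2\big)\Big)\lesssim\varepsilon+h^{3/4}\zeta.\tag{A.9}$$
Since the vectors are $\lesssim1$ off a negligible event, the same bound applies to the expectations of $\mu/h$, $\mu\mu'/h^2$ and $\Sigma/h^2$.

(i) Lemma A.1(i) gives $\kappa_N\le C$. For small $c$, $N$ balls of radius $ch$ cover at most half of $U$, so $\int_U|\mu_y|^2dy\ge ch^2$. By (A.9), $\kappa_N\ge c$. Taking $y=x$ in (A.9) and averaging over $O$ gives
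$$G:=\mathrm E\mu_x\mu_x'=\kappa_Nh^2I_d+o(h^2).$$

Let $\ell=h^{1/3}$. Let $\phi$ be a probability density supported in $D(x,\ell)$, with $|\nabla^j\phi|\le C\ell^{-d-j}$ for $j\le2$. On each cell $A$, with centroid $\bar z$, we have $\mu_y=\bar z-y$ and
$$\int_A\mu_yf(y)\,dy=0,\qquad\int_A(\mu_y\mu_y'-\Sigma_y)f(y)\,dy=0.$$
Insert $\phi(y)=\phi(\bar z)-\mu_y'\nabla\phi(y)+O(R^2\ell^{-d-2})$ and sum over the cells meeting $D(x,\ell)$. Off a negligible event, this gives
$$\int\phi\,\mu_yf\,dy=-\int\mu_y\mu_y'\,\nabla\phi\,f\,dy+O(R^3/\ell^2),\tag{A.10}$$
$$\int\phi\,(\mu_y\mu_y'-\Sigma_y)f\,dy=O(R^3/\ell).$$
Take expectations and apply (A.9) with $O=I_d$. The second identity gives $\mathrm E\Sigma_x=G+o(h^2)$. After an integration by parts, (A.10) gives
$$\Big|\,\mathrm E\mu_x\int\phi\lambda_yf\,dy-G\int\phi\,\nabla(\lambda_y^2f)\,dy\,\Big|\lesssim\Big(h+\frac{h^2}\ell\Big)(\varepsilon+h^{3/4}\ell)+\frac{h^3}{\ell^2}.$$
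The right-hand side is smaller than $h^2+\sqrt{N/n}$ by a power of $N$. The first integral tends to $f(x)$. Since $\lambda_y^2f(y)=f(x)^{2/d}f(y)^{1-2/d}$, the second tends to $(1-2/d)\nabla f(x)$. This proves (i).

(ii) There are $N$ cells, so $\int v_y^{-1}f(y)\,dy\le1$. Averaging (A.9) over $y\in U$ gives $\mathrm E\min(v_x^{-1/2},N^\theta)\le C$ for a small $\theta>0$. When $v_x\ge N^{-2\theta}$, (A.1) gives $k\ge nv_x/(2N)$. By Lemma A.4 and the Cauchy–Schwarz inequality, the complementary event contributes $o(\sqrt{N/n})$.

(iii) The set $\{y\in U:|e'\mu_y|\le4\theta h,\ |\mu_y|\le4\lambda h\}$ is covered by $N$ cylinders of volume $C\theta\lambda^{d-1}/N$. Averaging (A.9) over $U$ therefore gives
$$\Pr[|e'\mu_x|\le\theta h,\ |\mu_x|\le\lambda h]\le C\theta\lambda^{d-1}+o(1).$$
Lemma A.1(i) concludes the proof. $\square$

## B Proofs of the results of Section 3

Let $\mathrm E_*$ denote expectation given the covariates and the grids. We drop the index $u$ and write $q_0=q(x)$ and $\zeta_i=\psi(q_0,Y_i)-\Psi(q_0,X_i)$. For one grid, put
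$$q^*=q_0+Dq\,\hat\mu_x+\tfrac12D^2q:\hat\mu_x\hat\mu_x'-\tfrac12H^{-1}D_z^2\Psi:\hat\Sigma_x,$$
$$q^\circ=q^*-\frac{H^{-1}}{k\vee1}\sum_{X_i\in C_x}\zeta_i.$$
Derivatives are evaluated at $x$ and $(q_0,x)$, and the colon contracts the two covariate indices.

We use the following maximal inequality (Pollard, 1990, Section 7). Let the $Y_i$ be independent. Let a class of functions $\varphi$ have envelope $F$ and uniformly polynomial $L_2$ covering numbers, and let $w_i\ge0$ be fixed weights. Then
$$\mathrm E\sup_\varphi\Big|\sum_iw_i(\varphi(Y_i)-\mathrm E\varphi(Y_i))\Big|^2\le C\,\mathrm E\big[\|F\|_w\sup_\varphi\|\varphi\|_w\big],\tag{B.1}$$
where $\|\varphi\|_w^2=\sum_iw_i^2\varphi(Y_i)^2$. The right-hand side bounds the squared entropy integral appearing there. The inequality applies to the coordinates of $\psi$, indexed by $(u,\Gamma_u,q)$, with $F(y)=C(1+|y|)$. It also applies to their differences, and to the squares of these with envelope $F^2$.

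**Lemma B.1.** *On the event $C_x\subset D(x,R)$, with $k$ replaced by $k\vee1$ and a deterministic $o(1)$,*
$$\mathrm E_*\sup_u|\hat q-q^\circ|\le o(1)(|\hat\mu_x|^2+\operatorname{tr}\hat\Sigma_x)+Ck^{-1/2}(R^{1/4}+k^{-1/32}\log n).$$

**Proof.** The claim is trivial for bounded $k$, because $|\hat q|\le\log n$. Otherwise, let $\bar\Psi(q)=k^{-1}\sum_{X_i\in C_x}\Psi(q,X_i)$ and $\bar X=x+\hat\mu_x$. Expand about $\bar X$ and use $\Psi(q(\bar X),\bar X)=0$. By the definition of $q^*$, uniformly in $u$,
$$|\bar\Psi(q^*)|\le o(1)(|\hat\mu_x|^2+\operatorname{tr}\hat\Sigma_x).\tag{B.2}$$

Let $\mathbb G(q)=k^{-1}\sum_{X_i\in C_x}\psi(q,Y_i)-\bar\Psi(q)$, and let $\varrho=C_0R+k^{-1/8}$ with $C_0$ large. Put
$$\Omega_0=\sup_{u,q}|\mathbb G(q)|,\qquad\Omega_1=\sup_{u,\ |q-q_0|\le\varrho}|\mathbb G(q)-\mathbb G(q_0)|.$$
By (B.1), $\mathrm E_*\Omega_0^2\le C/k$. By Assumption (B), the increments of $\psi$ appearing in $\Omega_1$ have second moments at most $C\varrho$. Applied to their squares, (B.1) bounds the expected supremum of their empirical second moments by $C(\varrho+k^{-1/2})$. One more application gives $\mathrm E_*\Omega_1^2\le C\varrho^{1/2}/k$.

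We conclude by convexity, as in Pollard (1991). For $|q-q_0|\le\varrho$, the averaged sample criterion has the subgradient
$$\bar\Psi(q)+\mathbb G(q)=H(q-q^\circ)+O(\varrho|q-q^\circ|+t),\qquad t=\varrho\Omega_0+\Omega_1+|\bar\Psi(q^*)|.$$
Suppose that $\Omega_0\le ck^{-1/8}$. The sphere $|q-q^\circ|=Ct$ then lies in $\{|q-q_0|\le\varrho\}$, and the subgradient points strictly outwards on it. Hence $|\hat q-q^\circ|\le Ct$. The complementary event has probability at most $Ck^{-3/4}$, and on it $|\hat q-q^\circ|\le C(\log n+\Omega_0)$. Taking expectations proves the lemma. $\square$

**Proof of Theorem 3.1.** Define $Z_n$ by $\omega_nZ_n=-H^{-1}\sum_iW_i\zeta_i$, with $Z_n=0$ if $\omega_n=0$. By Lemmas A.1, A.4 and B.1 and Jensen's inequality, uniformly in $u$,
$$\bar q=\frac1B\sum_bq^{*(b)}+\omega_nZ_n+o_P\big(h^2+\sqrt{N/n}\big).\tag{B.3}$$

Let $\varphi(M)$ be a coordinate of $\mu/h$, $\mu\mu'/h^2$ or $\Sigma/h^2$. By Lemma A.1(i), the average of the $\varphi(\hat M_x^{(b)})$ differs from its mean given the data by $O_P(B^{-1/2})$. By Lemmas A.4 and A.5, replacing $\hat M_x$ with $M_x^g$, for $g=\nabla\log f(x)$, changes this conditional mean by $\lesssim\varepsilon$ in $L_1$.

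The proxy uses only $N+T$ draws. Conditioning on their pattern of repetitions shows that $\mathrm E[\varphi(M_x^g)\mid\text{data}]$ is a mixture of U-statistics of order at most $N+T$. A U-statistic of order $p$ has variance at most $p/n$ times that of its kernel (Hoeffding, 1948). The standard deviation of the mixture is thus $\lesssim\sqrt{T/n}\lesssim h^{-1/4}\sqrt{N/n}$. Altogether,
$$\frac1B\sum_b\varphi(\hat M_x^{(b)})=\mathrm E\varphi(M_x)+O_P(B^{-1/2})+o_P\big(h+h^{-1}\sqrt{N/n}\big).$$
Inserting this and Lemma A.6(i) into (B.3) gives the stated expansion.

Next, $\omega_n\le B^{-1}\sum_b(k^{(b)}\vee1)^{-1/2}=O_P(\sqrt{N/n})$ by Lemma A.6(ii). Conversely, for large $\lambda$ and with probability close to one, at least half of the $B$ cells contain an observation and lie in $D(x,\lambda h)$. That ball holds at most $C\lambda^dn/N$ observations, whose weights then sum to at least $1/2$. By the Cauchy–Schwarz inequality, $\omega_n^2\ge cN/(n\lambda^d)$.

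Inequality (B.1) gives $\mathrm E_*\sup_u|Z_n|^2\le C$ with probability tending to one. Here we may discard the runs with $C_x\not\subset D(x,R)$, whose proportion is $O_P(n^{-4})$, and define $Z_n$ from the other runs. Finally, by Lemma A.4,
$$\max_iW_i\le B^{-1}\sum_b(k^{(b)}\vee1)^{-1}=o_P(\omega_n).$$
The relevant $\zeta_i$ are conditionally independent and centred. They have bounded fourth moments, and their covariances tend to $V$. Lyapunov's theorem gives the Gaussian limit. $\square$

**Proof of Corollary 3.2.** Parts (i) and (iii) follow directly from Theorem 3.1. Part (i) only needs (B.2) with $O(1)$ in place of $o(1)$. It is therefore uniform over models with a common design in which the constant in Assumption (B), $|q_u(x)|$ and $\|H_u^{-1}\|$ stay bounded. This includes the Gaussian model of Section 3.1.

For (ii), let $e=\sup_u|\bar q_u-q_u(x)|$, and choose balls with $D(y_0,a)\subset\mathcal R(x)\subset D(y_0,A)$. The affine functions $u'y-q_u(x)'\tilde y$ have gradients of norm at least one, so they are at least $a$ at $y_0$. On $D(y_0,2A)$, they differ from their estimates by at most $Ce$. For small $e$, the homothety with centre $y_0$ and ratio $1-Ce/a$ therefore maps $\mathcal R(x)$ into $\bar{\mathcal R}$, and $\bar{\mathcal R}\cap D(y_0,2A)$ into $\mathcal R(x)$. By convexity, $\bar{\mathcal R}\subset D(y_0,2A)$. The Hausdorff distance is thus at most $Ce$. $\square$

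**Proof of Theorem 3.3.** For $B=1$, (B.3) and Lemma A.4 give
$$\hat q-q_0=Dq\,\mu_x+\omega_nZ_n+o_P\big(h+\sqrt{N/n}\big),$$
which proves the upper bound. For the lower bound, we may pass to a subsequence along which either $\sqrt{N/n}=o(h)$ or $\sqrt{N/n}\ge ch$. In the first case, apply Lemma A.6(iii) to a nonzero row of $Dq$. In the second, condition on the covariates and the grid. This fixes $\mu_x$ and $\omega_n\asymp_P\sqrt{N/n}$, while $Z_n$ has a nondegenerate Gaussian limit, which gives the bound. Finally, $\max(h,\sqrt{N/n})\ge n^{-1/(d+2)}$ for every $N$. $\square$
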